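# A contrast-independent multi-shift preconditioner for diagonal-plus-Toeplitz diffusion matrices and quasi-compact Riesz schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matrices $T+E$, where $E$ is an arbitrary nonnegative diagonal matrix and $T$ is a principal submatrix of a nonzero symmetric $d$-level Toeplitz matrix of order $N^d$. The off-diagonal Toeplitz coefficients are assumed nonpositive, and the sum of all coefficients nonnegative. We prove that $(T+E)^{-1}$ is spectrally equivalent to a sum of $\mathcal O(\log N)$ diagonally scaled circulant matrices. The equivalence constants are absolute: they do not depend on $E$, the Toeplitz coefficients, the submatrix, $N$ or $d$. The scalings are landscape functions of shifted problems and are computed deterministically by $\mathcal O(d\log^3N)$ fast transforms. A sine transform version is applied to the Crank–Nicolson quasi-compact scheme for the Riesz fractional diffusion equation on a box, with constant diffusion coefficients and a variable retardation coefficient $e\ge0$. In the residual norm induced by the preconditioner, GMRES converges at an absolute rate, whatever the jumps, oscillations or contrast of $e$. The analysis is in exact arithmetic, and the constants are explicit but large.

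**Key words.** GMRES method; Riesz space fractional diffusion equation; diagonal-plus-Toeplitz matrix; $\tau$-preconditioner; landscape function

**AMS subject classifications.** 65F08; 65F10; 15B05; 35R11

## 1. Introduction

Space fractional diffusion equations describe transport with long jumps, such as the spreading of a solute in a heterogeneous aquifer. This paper concerns fast solvers for the $d$-dimensional Riesz space fractional diffusion equation (RSFDE)

$$
e(\boldsymbol x,t)\,\partial_tu=\sum_{i=1}^d\kappa_i\,\partial_{x_i}^{\alpha_i}u+f(\boldsymbol x,t),\qquad(\boldsymbol x,t)\in\Omega\times(0,t_{\rm f}],
\tag{1.1}
$$

on a box $\Omega$, with zero boundary values and given initial data. Here $\partial_{x_i}^{\alpha_i}$ is the Riesz derivative of order $\alpha_i\in(1,2)$, and the constants $\kappa_i\ge0$ are not all zero. The retardation coefficient $e\ge0$ may change by orders of magnitude from one material to the next. At each time level, an implicit scheme on a uniform grid gives a matrix that is essentially diagonal plus multilevel Toeplitz. Each part alone is easy to precondition, and the difficulty lies in their sum.

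For constant coefficients, the $\tau$-algebra of Bini and Capovani [1] provides very good preconditioners. Huang, Lin, Ng and Sun [2] showed that the $\tau$-preconditioned Riesz matrix has its spectrum in $(1/2,3/2)$. Variable coefficients are usually replaced by scalars. In this way Lin and Ng [3] obtained mesh-independent convergence for partially Lipschitz diffusion coefficients; see [4, 5] for related recent work.

The closest result is due to She, Zhang, Gu and Serra-Capizzano [6]. For a quasi-compact discretization of (1.1), they proved that $\tau$-preconditioned GMRES has a rate independent of the mesh, the orders and the dimension, with no smoothness assumption on $e$. One parameter remains in their bound. If $\check e$ and $\hat e$ are the extreme values of $e$, their convergence factor is at least $(1-\check e^2/\hat e^2)^{1/2}$, which tends to one as the contrast $\hat e/\check e$ grows. They name high-dimensional problems with highly oscillating or jumping coefficients as a subject for further work. Similarly, the recent bounds of Liu and Zhang [7] for fast diagonalization of Schrödinger operators depend on the size of the potential.

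Another approach freezes the diagonal at several values and interpolates between the resulting inverses. It was introduced by Ng and Pan [8] and adapted to fractional problems in [9, 10]. To our knowledge, it has no bound that is uniform over all diagonals.

Outside the matrix-algebra setting, Borthagaray, Nochetto, Wu and Xu [11] analyzed a preconditioner of BPX type [12] for fractional Laplacians on Lipschitz domains. The randomized solvers of Spielman and Teng [13] treat any symmetric diagonally dominant matrix in time nearly linear in its number of nonzeros, and can be used once the Toeplitz part has been sparsified. Nearly linear complexity by itself is therefore not the question. The question is whether fast transforms and diagonal scalings can give a bounded condition number for *every* nonnegative diagonal, uniformly in the dimension.

We answer this affirmatively for a class much larger than the Riesz matrices. Let $N\ge2$ and $\emptyset\ne\Lambda\subseteq\{1,\dots,N\}^d$. We call $T=[t_{x-y}]_{x,y\in\Lambda}$ a *Toeplitz diffusion matrix* if

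$$
t_0>0,\qquad t_h=t_{-h}\le0\quad(h\ne0),\qquad\sum_{\|h\|_\infty<N}t_h\ge0 .
\tag{1.2}
$$

For any such $T$ and any nonnegative diagonal $E$, we construct

$$
Q=Q_0+\sum_{k=1}^K\sigma_k\,W_k(L+\sigma_kI)^{-2}W_k^\top,\qquad K=\lceil2\log_2(N+1)\rceil .
$$

Here $Q_0$ is diagonal, $L$ is circulant, $\sigma_k=2^{-k}\sigma_0$, and $W_k$ restricts to $\Lambda$ and scales diagonally. We prove (Theorem 3.8) that

$$
2^{-15}(T+E)^{-1}\preceq Q\preceq17\,(T+E)^{-1}.
\tag{1.3}
$$

No decay or ellipticity of the coefficients $t_h$ is required, and neither $E$ nor $\Lambda$ needs any regularity.

For the scheme of [6] we give a version based on sine transforms. It uses $\mathcal O(1+\min\{\log(\hat e/\check e),\log N\})$ transforms per application, and its GMRES convergence factor is bounded by an absolute constant less than one (Theorems 4.1 and 4.2).

Several ingredients are borrowed. The weights solve shifted systems with constant right-hand side, so they are landscape functions in the sense of Filoche and Mayboroda [14]. Products of such a function with a smooth one serve as correctors for arbitrarily perforated domains in the work of Dal Maso and Murat [15]. The sum over scales follows [12]. Lemma 3.2 is a standard fact from the calculus of Bakry and Émery [16], and our lower bound is in the spirit of Widman's hole-filling argument [17]. To the best of our knowledge, the preconditioner and the equivalence (1.3) are new.

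The paper is organized as follows. Section 2 recalls the scheme. Section 3 defines the multi-shift preconditioner, proves the spectral equivalence and shows how to compute the weights. Section 4 gives the sine transform version and the GMRES bound. Section 5 contains the conclusions.

## 2. Numerical scheme in $d$ dimensions

All vectors are real, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and $\|v\|_Y^2=\langle Yv,v\rangle$. The symbol $\preceq$ denotes the positive semidefinite order. Products of vectors, and inequalities between vectors, are entrywise.

Take $N\ge2$ interior points in each direction, mesh sizes $h_i$ and a time step $\Delta t$. Put $\eta_i=\kappa_i\Delta t/(2h_i^{\alpha_i})$. The fractional centered difference weights [18] are

$$
s_0^{(\alpha)}=\frac{\Gamma(\alpha+1)}{\Gamma(\alpha/2+1)^2},\qquad
s_k^{(\alpha)}=\Big(1-\frac{\alpha+1}{\alpha/2+k}\Big)s_{k-1}^{(\alpha)},\quad k\ge1 .
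$$

For $1<\alpha<2$ they satisfy

$$
s_1^{(\alpha)}=-\frac{\alpha}{\alpha+2}s_0^{(\alpha)},\qquad s_1^{(\alpha)}<s_2^{(\alpha)}<\dots<0,\qquad s_0^{(\alpha)}+2\sum_{k\ge1}s_k^{(\alpha)}=0 .
\tag{2.1}
$$

Let $S_i=[s^{(\alpha_i)}_{|j-k|}]_{j,k=1}^N$ and $B_i=I+\frac{\alpha_i}{24}\operatorname{tridiag}(1,-2,1)$. For an $N\times N$ matrix $Y$, write $Y^{[i]}=I\otimes\dots\otimes Y\otimes\dots\otimes I$ for its action in direction $i$.

After multiplication by $(B_d\otimes\dots\otimes B_1)^{-1}$, one step of the Crank–Nicolson quasi-compact scheme of [6] reads

$$
\tilde A\,\mathbf u=\tilde{\mathbf b},\qquad \tilde A=E+\sum_{i=1}^d\eta_i\,(B_i^{-1}S_i)^{[i]} .
\tag{2.2}
$$

The diagonal matrix $E$ contains the grid values of $e$ at the midpoint of the time step. Its smallest and largest entries are denoted by $\check e\ge0$ and $\hat e$. In general $\tilde A$ is not symmetric.

The matrix $\tau(S_i)$ has eigenvectors $[\sin\frac{\pi jk}{N+1}]_{k=1}^N$ and eigenvalues

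$$
q_{i,j}=s_0^{(\alpha_i)}+2\sum_{k=1}^{N-1}s_k^{(\alpha_i)}\cos\frac{\pi jk}{N+1}>0,\qquad1\le j\le N .
\tag{2.3}
$$

We set

$$
\mathcal T=\sum_{i=1}^d\eta_i\,\tau(S_i)^{[i]},\qquad P=E+\mathcal T .
$$

**Lemma 2.1** ([2]; [3, Lemma 3.5]). *For $1<\alpha_i<2$, we have $\frac12\tau(S_i)\preceq S_i\preceq\frac32\tau(S_i)$.*

The next lemma is a variant of the numerical range estimate in [6]. It reduces (2.2) to preconditioning the symmetric matrix $P$.

**Lemma 2.2.** *For all $v$ and $v'$,*

$$
\langle\tilde Av,v\rangle\ge\tfrac14\|v\|_P^2,\qquad|\langle\tilde Av,v'\rangle|\le\tfrac94\|v\|_P\|v'\|_P .
$$

*Proof.* The matrix $B_i$ commutes with $\tau(S_i)$, and $I\preceq B_i^{-1}\preceq\frac32I$. By Lemma 2.1,

$$
\tau(S_i)^{-1/2}B_i^{-1}S_i\,\tau(S_i)^{-1/2}=B_i^{-1}(I+Y_i),\qquad\|Y_i\|\le\tfrac12 .
$$

The symmetric part of this matrix is at least $(1-\frac34)I$, and its norm is at most $\frac94$. Sum over $i$, add $E$, and use the Cauchy–Schwarz inequality. $\square$

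## 3. Fast transform based multi-shift preconditioner

We work on a finite abelian group $X$, which in the applications is a periodic grid. Let $c_h=c_{-h}\ge0$ for $h\in X$, with $c_0=0$. Define

$$
\nabla_hg(x)=g(x+h)-g(x),\qquad Lg=-\sum_{h\in X}c_h\nabla_hg,\qquad\ell=\sum_{h\in X}c_h .
$$

Then $L$ is a symmetric multilevel circulant matrix with $L\mathbf 1=0$ and $0\preceq L\preceq2\ell I$.

Let $\Lambda\subseteq X$ be nonempty. Vectors in $\mathbb R^\Lambda$ are extended to $X$ by zero. Let $L|_\Lambda$ be the principal submatrix of $L$ on $\Lambda$, and let $V$ be any nonnegative diagonal matrix on $\Lambda$. For $\sigma>0$ put

$$
A=L|_\Lambda+V,\qquad A_\sigma=A+\sigma I,\qquad L_\sigma=L+\sigma I .
$$

Both $A_\sigma$ and $L_\sigma$ are strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Their inverses are therefore entrywise nonnegative. Since $A_\sigma\mathbf 1\ge\sigma\mathbf 1$, the *shifted landscape function*

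$$
w_\sigma=\sigma A_\sigma^{-1}\mathbf 1\in\mathbb R^\Lambda
$$

satisfies $0\le w_\sigma\le1$. For $a\in\mathbb R^\Lambda$, let $D_a:\mathbb R^X\to\mathbb R^\Lambda$ be the map $g\mapsto(ag)|_\Lambda$.

Fix $\sigma_0>0$, and for every integer $k\ge0$ write

$$
\sigma_k=2^{-k}\sigma_0,\qquad R_k=A_{\sigma_k}^{-1}.
$$

The landscape functions are needed only approximately. We call $\omega_k\in\mathbb R^\Lambda$ an *admissible weight* at level $k$ if

$$
\|A_{\sigma_k}\omega_k-\sigma_k\mathbf 1\|_\infty\le2^{-11}\sigma_k .
\tag{3.1}
$$

The preconditioner, which approximates an inverse, is

$$
Q_K=Q_0+\sum_{k=1}^K\sigma_k\,D_{\omega_k}L_{\sigma_k}^{-2}D_{\omega_k}^\top ,
\tag{3.2}
$$

where $Q_0$ is any symmetric matrix with

$$
\tfrac12R_0\preceq Q_0\preceq2R_0 .
\tag{3.3}
$$

We begin with four lemmas. The first supplies $Q_0$.

**Lemma 3.1.** *Condition (3.3) holds in each of the following cases:*

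*(a) $\Lambda=X$, $V\preceq\sigma_0I$ and $Q_0=L_{\sigma_0}^{-1}$;*

*(b) $\ell\le\sigma_0$ and $Q_0=(V+(\ell+\sigma_0)I)^{-1}$.*

*Proof.* In case (a), $L_{\sigma_0}\preceq A_{\sigma_0}\preceq2L_{\sigma_0}$. In case (b),

$$
\tfrac12Q_0^{-1}\preceq V+\sigma_0I\preceq A_{\sigma_0}\preceq V+(2\ell+\sigma_0)I\preceq2Q_0^{-1}.\qquad\square
$$

For $f,g\in\mathbb R^X$, define the vectors

$$
\Gamma(f,g)=\tfrac12\sum_hc_h\,(\nabla_hf)(\nabla_hg),\qquad\Gamma(g)=\Gamma(g,g).
$$

Expanding $\nabla_h(fg)$, and then summing over $X$, gives

$$
L(fg)=f\,Lg+g\,Lf-2\Gamma(f,g),\qquad\sum_{x\in X}\Gamma(f,g)(x)=\langle Lf,g\rangle .
\tag{3.4}
$$

The Cauchy–Schwarz inequality gives $\Gamma(f,g)^2\le\Gamma(f)\Gamma(g)$.

**Lemma 3.2.** *If $\psi=\sqrt{\Gamma(g)}$, then $\|\psi\|^2=\langle Lg,g\rangle$ and $\langle L\psi,\psi\rangle\le\|Lg\|^2$.*

*Proof.* The identity follows from (3.4). The number $\psi(x)$ is the Euclidean norm of $(\sqrt{c_h/2}\,\nabla_hg(x))_{h\in X}$. By the reverse triangle inequality,

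$$
(\nabla_j\psi)^2\le\tfrac12\sum_hc_h(\nabla_j\nabla_hg)^2,\qquad j\in X .
$$

Multiply by $c_j/2$ and sum over $j$ and $x$. Since $L$ commutes with $\nabla_h$,

$$
\langle L\psi,\psi\rangle\le\tfrac12\sum_hc_h\langle L\nabla_hg,\nabla_hg\rangle=\sum_x\Gamma(Lg,g)(x)=\|Lg\|^2.\qquad\square
$$

A landscape function can vary sharply between neighboring grid points. The next lemma shows that its defining equation nevertheless controls the cross term in (3.4), uniformly in $V$ and $\Lambda$.

**Lemma 3.3.** *Let $a=\sigma A_\sigma^{-1}\rho$ with $\rho\in\mathbb R^\Lambda$ and $\|\rho\|_\infty\le1$. Then $|a|\le1$ and*

$$
\|\Gamma(a,g)\|^2\le\tfrac12\langle LL_\sigma g,g\rangle\qquad\text{for all }g\in\mathbb R^X .
$$

*Proof.* Since $A_\sigma^{-1}$ is nonnegative, $|a|\le w_\sigma\le1$. On $\Lambda$ we have $La=\sigma\rho-\sigma a-Va$, and outside $\Lambda$ we have $a=0$. Hence (3.4) gives, at every point of $X$,

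$$
\begin{aligned}
L_\sigma(\mathbf 1-a^2)&=\sigma(1-a^2)-2a\,La+2\Gamma(a)\\
&=\sigma(1-2a\rho+a^2)+2Va^2+2\Gamma(a)\ \ge\ 2\Gamma(a).
\end{aligned}
$$

Applying the nonnegative matrix $L_\sigma^{-1}$ yields $L_\sigma^{-1}(2\Gamma(a))\le\mathbf 1$.

Let $Z=\operatorname{diag}(2\Gamma(a))$. The nonnegative matrix $L_\sigma^{-1}Z$ has row sums at most one, so its spectral radius is at most one. It is similar to the symmetric matrix $L_\sigma^{-1/2}ZL_\sigma^{-1/2}$, and therefore $Z\preceq L_\sigma$. With $\psi$ as in Lemma 3.2,

$$
\|\Gamma(a,g)\|^2\le\tfrac12\langle Z\psi,\psi\rangle\le\tfrac12\langle L_\sigma\psi,\psi\rangle\le\tfrac12\big(\|Lg\|^2+\sigma\langle Lg,g\rangle\big).\qquad\square
$$

We can now bound a single term of the preconditioner from both sides.

**Lemma 3.4.** *Let $\sigma>0$.*

*(i) For $a$ as in Lemma 3.3, $\;D_aL_\sigma^{-2}D_a^\top\preceq8A_\sigma^{-2}$.*

*(ii) For $w=w_\sigma$ and $0<\varepsilon<1$,*

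$$
A_{\varepsilon\sigma}^{-1}-A_\sigma^{-1}-5\sigma A_\sigma^{-2}\preceq\frac{4\sigma}{\varepsilon}\,D_wL_\sigma^{-2}D_w^\top .
\tag{3.5}
$$

*Proof.* Let $v\in\mathbb R^X$ and $g=L_\sigma^{-1}v$. The vector $ag$ is supported in $\Lambda$. By (3.4) and $A_\sigma a=\sigma\rho$,

$$
A_\sigma(ag)=\sigma\rho g+a\,Lg-2\Gamma(a,g)\qquad\text{on }\Lambda .
\tag{3.6}
$$

The matrix $V$ no longer appears explicitly on the right.

(i) We have $\|\sigma g\|^2+\|Lg\|^2\le\|v\|^2$ and $\langle LL_\sigma g,g\rangle\le\|v\|^2$. Lemma 3.3 then gives

$$
\|A_\sigma(ag)\|\le\|\sigma g\|+\|Lg\|+2\|\Gamma(a,g)\|\le2\sqrt2\,\|v\| .
$$

Thus $Y=A_\sigma D_aL_\sigma^{-1}$ satisfies $YY^\top\preceq8I$, which is (i).

(ii) Take $\rho=\mathbf 1$, $a=w$ and $v\in\mathbb R^\Lambda$. Since $v=\sigma g+Lg$, identity (3.6) becomes

$$
v-A_\sigma(wg)=(1-w)Lg+2\Gamma(w,g)\qquad\text{on }\Lambda .
$$

By Lemma 3.3 and the inequality $(s+\sqrt2\,t)^2\le3(s^2+t^2)$,

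$$
\|v-A_\sigma(wg)\|^2\le3\big(\|Lg\|^2+\langle LL_\sigma g,g\rangle\big)\le\frac3\sigma\langle Lv,v\rangle\le\frac3\sigma\langle Av,v\rangle .
\tag{3.7}
$$

The middle step uses $\lambda(2\lambda+\sigma)/(\lambda+\sigma)^2\le\lambda/\sigma$ for each eigenvalue $\lambda\ge0$ of $L$.

Now fix $y\in\mathbb R^\Lambda$ and choose

$$
z=A_\sigma^{-1}y,\qquad v=A_{\varepsilon\sigma}^{-1}z,\qquad p=\langle z,v\rangle=\langle Av,v\rangle+\varepsilon\sigma\|v\|^2 .
$$

We have $\langle z,A_\sigma(wg)\rangle=\langle y,wg\rangle=\langle L_\sigma^{-1}D_w^\top y,v\rangle$. Together with (3.7), this gives

$$
\begin{aligned}
p&\le\|L_\sigma^{-1}D_w^\top y\|\,\|v\|+\sqrt{3/\sigma}\,\|z\|\,\langle Av,v\rangle^{1/2}\\
&\le\sqrt{p/\sigma}\,\Big(\varepsilon^{-1/2}\|L_\sigma^{-1}D_w^\top y\|+\sqrt3\,\|z\|\Big).
\end{aligned}
$$

Hence $\sigma p\le4\varepsilon^{-1}\|L_\sigma^{-1}D_w^\top y\|^2+4\|z\|^2$. As $y$ is arbitrary,

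$$
\sigma^2A_{\varepsilon\sigma}^{-1}A_\sigma^{-2}-4\sigma A_\sigma^{-2}\preceq\frac{4\sigma}\varepsilon D_wL_\sigma^{-2}D_w^\top .
\tag{3.8}
$$

Finally, for $\lambda\ge0$,

$$
\frac{\sigma^2}{(\lambda+\varepsilon\sigma)(\lambda+\sigma)^2}+\frac\sigma{(\lambda+\sigma)^2}\ge\frac\sigma{(\lambda+\varepsilon\sigma)(\lambda+\sigma)}\ge\frac1{\lambda+\varepsilon\sigma}-\frac1{\lambda+\sigma}.
$$

Applying this to the eigenvalues of $A$ turns (3.8) into (3.5). $\square$

The left side of (3.5) is indefinite in general, but it becomes useful after summation over the levels. The sum of the negative terms does not depend on $\varepsilon$, whereas the sum of the resolvent differences grows like $\log(1/\varepsilon)$. This gives the main theorem.

**Theorem 3.5.** *Let $X$, $L$, $\Lambda$ and $V$ be as above, and let $K\ge0$. If $Q_0$ satisfies (3.3) and $\omega_1,\dots,\omega_K$ are admissible, then*

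$$
2^{-14}A_{\sigma_K}^{-1}\preceq Q_K\preceq17\,A_{\sigma_K}^{-1}.
$$

*For the exact weights $\omega_k=w_{\sigma_k}$, the constants can be replaced by $2^{-13}$ and $16$.*

*Proof.* Since $R_k-R_{k-1}=\sigma_kR_kR_{k-1}\succeq\frac12\sigma_kR_k^2$, we have

$$
\sum_{k=1}^K\sigma_kR_k^2\preceq2(R_K-R_0).
\tag{3.9}
$$

Let $Q_K^{\rm ex}$ denote (3.2) with the exact weights. By Lemma 3.4(i), (3.3) and (3.9),

$$
Q_K^{\rm ex}\preceq2R_0+16(R_K-R_0)\preceq16R_K .
$$

For the lower bound, apply (3.5) with $\sigma=\sigma_k$ and $\varepsilon=2^{-11}$, and sum over $k$. By (3.9),

$$
2^{13}(Q_K^{\rm ex}-Q_0)\succeq\sum_{k=1}^K(R_{k+11}-R_k)-10R_K=\sum_{j=1}^{11}(R_{K+j}-R_j)-10R_K .
$$

Here $R_{K+j}\succeq R_K$ and $R_j\preceq2^jR_0$, so the right side is at least $R_K-2^{12}R_0$. Since $2^{13}Q_0\succeq2^{12}R_0$, we obtain $2^{13}Q_K^{\rm ex}\succeq R_K$.

It remains to treat admissible weights. By (3.1), $\omega_k=w_{\sigma_k}+2^{-11}a_k$, where $a_k$ has the form required in Lemma 3.3 with $\sigma=\sigma_k$. The number $\|y\|_{Q_K}$ is the Euclidean norm of the vector obtained by stacking $Q_0^{1/2}y$ and $\sqrt{\sigma_k}\,L_{\sigma_k}^{-1}D_{\omega_k}^\top y$ for $1\le k\le K$. The triangle inequality, Lemma 3.4(i) and (3.9) give

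$$
\Big|\,\|y\|_{Q_K}-\|y\|_{Q_K^{\rm ex}}\Big|\le2^{-11}\Big(8\sum_{k=1}^K\sigma_k\|R_ky\|^2\Big)^{1/2}\le2^{-9}\|y\|_{R_K}.
$$

The result follows because $2^{-13/2}-2^{-9}>2^{-7}$ and $(4+2^{-9})^2<17$. $\square$

**Remark 3.6.** If $\Lambda=X$ and $V=\nu I$, then $w_\sigma=\sigma/(\sigma+\nu)$. Using this formula pointwise for variable $V$ would give a frozen-coefficient method, in the spirit of [8]. The proof needs the equation $A_\sigma w_\sigma=\sigma\mathbf 1$ instead, because it removes $V$ from (3.6).

Each weight is defined by a system of the very kind we wish to solve. There is no circularity, because the levels already built precondition the next one. For $k=1,\dots,K$, proceed as follows.

1. Starting from zero, apply $J$ steps of the preconditioned conjugate gradient (PCG) method to $A_{\sigma_k}w=\sigma_k\mathbf 1$, with approximate inverse $Q_{k-1}$. Call the result $\tilde w$, and put $r=\sigma_k\mathbf 1-A_{\sigma_k}\tilde w$.
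2. Set $\omega_k=\tilde w+\Delta_k^{-1}r$, where $\Delta_k=V+(\ell+\sigma_k)I$.

**Theorem 3.7.** *Suppose that $Q_0$ satisfies (3.3). There is an absolute constant $C$ such that all these weights are admissible whenever $J\ge C\log(2+|\Lambda|\ell/\sigma_K)$. In particular, $J$ can be chosen independently of $V$.*

*Proof.* Suppose that $\omega_1,\dots,\omega_{k-1}$ are admissible. By Theorem 3.5 and $R_{k-1}\preceq R_k\preceq2R_{k-1}$, the eigenvalues of $Q_{k-1}A_{\sigma_k}$ lie in $[2^{-15},17]$. Since $17\cdot2^{15}<750^2$, the standard PCG estimate [19] gives, with $\theta=749/751$,

$$
\|r\|_{R_k}\le2\theta^J\|\sigma_k\mathbf 1\|_{R_k}\le2\theta^J\sqrt{\sigma_k|\Lambda|}.
$$

The residual of $\omega_k$ is $(\Delta_k-A_{\sigma_k})\Delta_k^{-1}r$. The matrix $\Delta_k-A_{\sigma_k}$ is nonnegative, with row sums at most $\ell$. Moreover, $\Delta_k\succeq\ell I$ and $A_{\sigma_k}\preceq2\Delta_k$. The maximum norm of the residual is therefore at most

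$$
\ell\,\|\Delta_k^{-1}r\|_\infty\le\sqrt\ell\,\|\Delta_k^{-1/2}r\|\le\sqrt{2\ell}\,\|r\|_{R_k}\le2\theta^J\sigma_k\sqrt{2|\Lambda|\ell/\sigma_K}.
$$

For a suitable absolute $C$, this is at most $2^{-11}\sigma_k$. $\square$

We now deduce the result announced in the introduction.

**Theorem 3.8.** *Let $T$ be a Toeplitz diffusion matrix (1.2) on any nonempty $\Lambda\subseteq\{1,\dots,N\}^d$, $N\ge2$, and let $E$ be any nonnegative diagonal matrix. There is a matrix $Q$ of the form (3.2), with diagonal $Q_0$ and $K=\lceil2\log_2(N+1)\rceil$, such that*

$$
2^{-15}(T+E)^{-1}\preceq Q\preceq17\,(T+E)^{-1}.
$$

*Applying $Q$ takes $2K$ fast Fourier transforms of size $(2N)^d$ and $\mathcal O(K)$ diagonal scalings. Constructing $Q$ takes $\mathcal O(d\log^3N)$ such transforms and vector operations.*

*Proof.* Take $X=(\mathbb Z/2N\mathbb Z)^d$. Set $c_h=-t_h$ for $0<\|h\|_\infty<N$, and $c_h=0$ otherwise. With $\gamma=\sum_ht_h\ge0$, we have $T=L|_\Lambda+\gamma I$ and $t_0=\ell+\gamma$.

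Extending $v\in\mathbb R^\Lambda$ by zero to $\mathbb Z^d$, we can write

$$
\langle Tv,v\rangle=\gamma\|v\|^2+\frac12\sum_{h\ne0}|t_h|\sum_{x\in\mathbb Z^d}\big(v(x+h)-v(x)\big)^2 .
$$

Each progression $x+\mathbb Zh$ meets the box in at most $N$ consecutive points. The smallest eigenvalue of $\operatorname{tridiag}(-1,2,-1)$ of order $N$ is $4\sin^2\frac\pi{2N+2}\ge4/(N+1)^2$. So each inner sum is at least $4\|v\|^2/(N+1)^2$, and $T\succeq\mu I$ with $\mu=t_0/(N+1)^2$.

Choose $V=E$ and $\sigma_K=\gamma+\mu$. Then $A_{\sigma_K}=T+E+\mu I$ lies between $T+E$ and $2(T+E)$. Also $\sigma_0=2^K\sigma_K\ge t_0\ge\ell$, so Lemma 3.1(b) applies. Theorem 3.5 gives the spectral bounds.

By Theorem 3.7, each of the $K$ weights needs $\mathcal O(d\log N)$ PCG steps. Each step needs $\mathcal O(K)$ transforms. $\square$

**Remark 3.9.** Condition (1.2) covers the anisotropic Riesz matrices $\sum_i\eta_iS_i^{[i]}$. It also covers the discrete Laplacian and its fractional powers, with symbols $(\sum_i4\sin^2(\theta_i/2))^{\alpha/2}$, $0<\alpha\le2$. The choice of $\Lambda$ imposes an exterior Dirichlet condition on an arbitrary grid domain.

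If $\beta^{-1}T\preceq T'\preceq\beta T$ with $\beta\ge1$, the same inequalities hold after adding $E$. Hence $Q$ also preconditions $T'+E$, with a loss of at most $\beta^2$ in the condition number, even if $T'$ violates the sign condition.

## 4. Sine transform based preconditioner for the RSFDE

We return to (2.2). Here reflection symmetry allows sine transforms on the original grid, and fewer levels suffice when the contrast is moderate.

Take $X=\Lambda=(\mathbb Z/(2N+2)\mathbb Z)^d$, and let $\mathbf e_i$ be the coordinate vectors. Set $c_{\pm k\mathbf e_i}=-\eta_is_k^{(\alpha_i)}$ for $1\le k\le N-1$, and $c_h=0$ otherwise. Define

$$
\gamma=\sum_{i=1}^d\eta_is_0^{(\alpha_i)}-\ell>0,\qquad\mu=\lambda_{\min}(\mathcal T).
$$

The number $\mu$ is available from (2.3).

Call a vector on $X$ *odd*, or *even*, if it has that parity in each coordinate separately. Odd vectors are determined by their values on $\{1,\dots,N\}^d$, and even vectors by their values on $\{0,\dots,N+1\}^d$. On these two subspaces, $L$ is diagonalized by the $d$-dimensional sine and cosine transforms of type I, respectively. Comparing eigenvalues with (2.3) shows that $L$ acts on odd vectors as $\mathcal T-\gamma I$. In particular, $\gamma\le\mu$.

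Let the diagonal of $V$ be the even vector that agrees with the diagonal of $E-\check eI$ on $\{1,\dots,N\}^d$ and vanishes whenever a coordinate is $0$ or $N+1$. Let $K$ be the least nonnegative integer such that

$$
\sigma_0:=2^K(\check e+\mu)\ge\min\{\hat e-\check e,\ \ell\}.
\tag{4.1}
$$

Choose $Q_0$ by Lemma 3.1(a) if $\sigma_0\ge\hat e-\check e$, and by Lemma 3.1(b) otherwise. Compute the weights as in Theorem 3.7, and let $W_k$ be the diagonal matrix of the values of $\omega_k$ on $\{1,\dots,N\}^d$. The *multi-shift $\tau$-preconditioner* is

$$
Q_\tau=Q_{\tau,0}+\sum_{k=1}^K\sigma_k\,W_k\big(\mathcal T+(\sigma_k-\gamma)I\big)^{-2}W_k ,
\tag{4.2}
$$

where

$$
Q_{\tau,0}=
\begin{cases}
(\mathcal T+(\sigma_0-\gamma)I)^{-1},&\sigma_0\ge\hat e-\check e,\\
(E+(\ell+\sigma_0-\check e)I)^{-1},&\text{otherwise.}
\end{cases}
$$

**Theorem 4.1.** *For the scheme (2.2), with any nonnegative diagonal $E$,*

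$$
2^{-15}P^{-1}\preceq Q_\tau\preceq17\,P^{-1},\qquad
K\le\min\big\{\lceil\log_2(\hat e/\check e)\rceil,\ \lceil2\log_2(N+1)\rceil\big\},
$$

*where the first entry of the minimum is omitted if $\check e=0$. Applying $Q_\tau$ takes at most $2K+2$ sine transforms of size $N^d$. Computing the weights takes $\mathcal O(dK^2\log N)$ cosine transforms of size $(N+2)^d$.*

*Proof.* The matrices $L$, $V$ and $Q_0$ commute with all coordinate reflections, and $\mathbf 1$ is even. By induction on $k$, all PCG iterates and all weights are even, and every $Q_k$ commutes with the reflections. So the weights can be computed entirely by cosine transforms.

The matrices $Q_K$ and $A_{\sigma_K}$ preserve the odd subspace. Odd extension multiplies all inner products by $2^d$, so the inequalities of Theorem 3.5 pass to the restrictions. The restriction of $Q_K$ is $Q_\tau$. Since $\sigma_K=\check e+\mu$, the restriction of $A_{\sigma_K}$ is $P+(\mu-\gamma)I$, which lies between $P$ and $2P$. This proves the spectral bounds.

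The first bound on $K$ is immediate from (4.1). For the second, (2.1) and (2.3) give

$$
q_{i,j}\ge2|s_1^{(\alpha_i)}|\Big(1-\cos\frac{\pi j}{N+1}\Big)\ge\frac{4|s_1^{(\alpha_i)}|}{(N+1)^2}\ge\frac{s_0^{(\alpha_i)}}{(N+1)^2}.
$$

Thus $\mu\ge\ell/(N+1)^2$, as required. It also follows that $|\Lambda|\ell/\sigma_K\le(2N+2)^d(N+1)^2$. By Theorem 3.7, each weight needs $\mathcal O(d\log N)$ PCG steps, which gives the stated cost. $\square$

Consider the two-sided preconditioned system

$$
Q_\tau^{1/2}\tilde A\,Q_\tau^{1/2}\,\xi=Q_\tau^{1/2}\tilde{\mathbf b},\qquad\mathbf u=Q_\tau^{1/2}\xi .
\tag{4.3}
$$

GMRES for (4.3) gives the same iterates $\mathbf u_j$ as right-preconditioned GMRES in the inner product $\langle Q_\tau\cdot,\cdot\rangle$. The square root is therefore never formed.

**Theorem 4.2.** *Consider (2.2) with any $d\ge1$, $N\ge2$, $\Delta t>0$, orders $\alpha_i\in(1,2)$, constants $\kappa_i\ge0$ not all zero, and nonnegative diagonal $E$. For full or restarted GMRES applied to (4.3), from any initial guess, the residuals $\mathbf r_j=\tilde{\mathbf b}-\tilde A\mathbf u_j$ satisfy*

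$$
\|\mathbf r_j\|_{Q_\tau}\le c^{\,j}\,\|\mathbf r_0\|_{Q_\tau},\qquad c=\sqrt{1-2^{-26}} .
$$

*Proof.* Let $\breve A=Q_\tau^{1/2}\tilde AQ_\tau^{1/2}$. For any $\xi$, put $v=Q_\tau^{1/2}\xi$. Lemma 2.2 and Theorem 4.1 give

$$
\langle\breve A\xi,\xi\rangle\ge\tfrac14\|v\|_P^2\ge2^{-17}\|\xi\|^2
$$

and

$$
\|\breve A\xi\|^2\le17\|\tilde Av\|_{P^{-1}}^2\le17\cdot\tfrac{81}{16}\|v\|_P^2\le2^9\langle\breve A\xi,\xi\rangle .
$$

Consequently,

$$
\|(I-2^{-9}\breve A)\xi\|^2\le\|\xi\|^2-2^{-9}\langle\breve A\xi,\xi\rangle\le c^2\|\xi\|^2 .
$$

After $m$ steps of a cycle, GMRES minimizes the residual over all polynomials of degree at most $m$ that equal one at zero. The polynomial $(1-2^{-9}\lambda)^m$ shows that the residual has decreased by at least the factor $c^m$. $\square$

**Remark 4.3.** Fix the restart length. The cost of reducing the residual in Theorem 4.2 by a factor $\mathrm{tol}\le1/2$, including the construction of the weights, is

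$$
\mathcal O\Big(d\,(N+2)^d\log N\,\big[\,dK^2\log N+(K+1)\log(1/\mathrm{tol})\,\big]\Big)
$$

operations. Since $K=\mathcal O(\log N)$, this bound is uniform over all nonnegative coefficients $e$.

**Remark 4.4.** If $e$ does not depend on time, the weights are computed once. Otherwise they can be kept while the current diagonal $E'$ satisfies $\frac12E\preceq E'\preceq2E$. Each spectral bound in Theorem 4.1 then changes by at most a factor of two.

## 5. Conclusions

For every Toeplitz diffusion matrix, on every grid domain and with every nonnegative diagonal added, logarithmically many scaled circulant matrices approximate the inverse up to absolute constants. For the quasi-compact RSFDE scheme, the sine transform version removes the coefficient contrast from the GMRES rate, and with it the last problem parameter in the bound of [6].

The constants have not been optimized. For moderate contrast, the bound of [6] is numerically better and its preconditioner is cheaper. We report no numerical experiments, so the contrast at which the new method becomes faster in practice remains to be determined.

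The proof uses symmetry, the sign condition and, in Lemma 3.2, translation invariance. It does not cover different variable diffusion coefficients in the different directions, as considered in [3]. That case and the sharp constants in Theorem 3.5 are left open.
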